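# The Cost of a Wrong Multiplication Order in Quaternion CP Decomposition: A Sharp Factor of Four and Generic Rank Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CP rank of a third-order quaternion tensor depends on the order in which the three factor entries are multiplied. This paper determines how large the dependence can be. Changing the order multiplies the rank by at most four. Conversely, there is an absolute constant $c>0$ such that, in any format with smallest dimension $n$, a sum of $R\le cn^2$ generic components formed in one order has rank exactly $4R$ in each of the other five orders. Every shortest decomposition of this tensor in a wrong order consists of $R$ groups of four terms, and the groups add up to the original components. For cubical tensors, the range of $R$ is optimal up to the value of $c$.

The result follows from an additivity theorem over the real numbers, the complex numbers, and the quaternions. If $R$ blocks of bounded size are placed generically, and each has rank equal to the rank of its first unfolding, then their ranks add for all $R$ up to a constant multiple of $n^2$. For arbitrary blocks of bounded size, the generic sum has the rank of the direct sum up to an error $O(R/\sqrt n+R^2/n^2)$.

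## 1 Introduction

The CP decomposition expresses a multiway array as a sum of separable components, and the number of components measures the cost of the representation [1]. For quaternion arrays, which are used to encode color and polarization data, a component is defined only after a multiplication order has been chosen. Given a permutation $\pi$ of $\{1,2,3\}$, the order-specified quaternion CP (OS-QCP) model of Miao, Tang, Ng, Han, and Kou [2] is

$$
x_{ijk}=\sum_{r=1}^{R}\Pi_\pi(a_{ir},b_{jr},c_{kr}),\qquad a_{ir},b_{jr},c_{kr}\in\mathbb H. \tag{1}
$$

Here $\Pi_\pi$ multiplies its arguments in the order $\pi$, so that $\Pi_{213}(a,b,c)=bac$. The least possible $R$ for a tensor $X\in\mathbb H^{I_1\times I_2\times I_3}$ is denoted by $R_\pi(X)$. Liang, Da Silva, and Zhang [3] studied the rank for one fixed order in small formats. Flamant et al. [4] developed the partial quaternion CP (PQCP) model, in which the middle factor is real.

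Miao et al. asked whether the order still matters when the factors can be chosen freely. They gave examples with $R_{123}=1$ and $R_{213}=2$, and observed numerically that random tensors generated in one order are fitted poorly in the others. Two questions remain. How many components can a wrong order cost, and how many does it cost for typical factors?

The second question becomes difficult when $R$ is much larger than $n=\min\{I_1,I_2,I_3\}$. Consider cubical tensors. Unfoldings and Kruskal-type criteria [5–7] certify ranks that are at most linear in $n$, as does every method based on the rank of a matrix depending linearly on the tensor [8]. Dimension counts [9, 10] and generic identifiability theorems [11–13] reach ranks of order $n^2$. However, identifiability compares decompositions within one model. A dimension count does not separate the orders either, because all six models have the same dimension for a given $R$.

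The underlying issue is rank additivity. A component formed in a wrong order is a small block of rank four, and one must show that many overlapping blocks cannot share terms. Rank is not additive in general, even for direct sums [14]. Li [15] recently proved additivity for the direct sum of two generic cubical complex tensors. The sums considered here have up to order $n^2$ summands in a space of side $n$, so they are far from direct.

We show that every decomposition of a generic sum of small blocks can be lifted to a decomposition of their direct sum, modulo subspaces of controlled dimension. The lifting rests on a bound for the number of linear relations among the three parts of the tangent space of a decomposition. To prove this bound, we rescale the three modes, following the ideas of Kempf and Ness [16, 17], and estimate the rank of a Gram matrix from its off-diagonal part. The latter strategy is adapted from rank bounds for design matrices [18, 19]. Genericity enters through derivations, which are also used in [15].

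The paper makes three contributions.

- We prove that $R_\sigma(X)\le 4R_\pi(X)$ for all $X,\pi,\sigma$. For generic factors in (1) and $R\le cn^2$, we prove that $R_\sigma(X)=4R$ for every $\sigma\ne\pi$, and that all shortest decompositions split along the original components.
- We prove exact rank additivity for generic sums of up to $c_Ln^2$ blocks of side $L$, provided that each block has rank equal to the rank of its first unfolding. Over $\mathbb R$ and $\mathbb C$, this determines the classical CP rank of generic block term tensors of type $(\cdot,L_1,L_2)$ in a quadratic range.
- We prove that a generic sum of $R$ arbitrary blocks of bounded size has the rank of their direct sum up to $O(R/\sqrt n+R^2/n^2)$. One consequence is the nonclosedness of bounded-rank sets for OS-QCP, which was left open in [2].

The constants are small and have not been optimized. The results concern exact rank, not border rank.

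Section 2 fixes the notation. Section 3 states the exact additivity theorem and derives the factor of four. Section 4 develops the lifting method and treats arbitrary blocks. Section 5 proves exact additivity, and Section 6 concludes.

## 2 Notation and Preliminaries

Table 1 lists the recurring symbols.

**Table 1.** Recurring symbols.

| Notation | Description |
|---|---|
| $(\mathbb F,\mathbb D)$ | one of $(\mathbb R,\mathbb R)$, $(\mathbb C,\mathbb C)$, $(\mathbb R,\mathbb H)$ |
| $d$ | $\dim_{\mathbb F}\mathbb D\in\{1,4\}$ |
| $n$ | $\min\{I_1,I_2,I_3\}$ |
| $a\circ b\circ c$ | tensor with entries $a_ib_jc_k$, multiplied in this order |
| $\operatorname{rank}X$ | least number of such terms with sum $X$ |
| $\operatorname{rank}_1X$ | rank over $\mathbb D$ of the mode-1 unfolding |
| $P=(P_1,P_2,P_3)$ | a triple of subspaces, one in each mode |
| $\lvert P\rvert$ | $\dim P_1+\dim P_2+\dim P_3$ |

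Vector spaces, dimensions, linear maps, and tensor products are over $\mathbb F$, unless the words "left" or "right" indicate scalars in $\mathbb D$. A tensor is an element of $V_1\otimes V_2\otimes V_3\otimes\mathbb D$, where the $V_i$ are finite-dimensional. For $\mathbb D=\mathbb H$, its rank is $R_{123}$. The rank of a matrix over $\mathbb D$ is its right column rank, which equals its left row rank [20]. The *coordinates* of a quaternion array are its four real component arrays. An array over $\mathbb F$ is its own single coordinate.

A triple of linear maps $f=(f_1,f_2,f_3)$ acts on tensors by

$$
f\cdot(a\circ b\circ c)=f_1a\circ f_2b\circ f_3c.
$$

Reduction *modulo* $P$ means applying the quotient maps $V_i\to V_i/P_i$. The contraction of $X$ with $\phi\in V_i^*$ is a *mode-$i$ slice* and is written $X(\phi)$.

For a list $y=(a_s,b_s,c_s)_{s=1}^w$, write $y_s=a_s\circ b_s\circ c_s$ and define

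$$
W_1(y)=\Big\{\sum_s(q_sb_s)\circ c_s\Big\},\quad
W_2(y)=\Big\{\sum_s(a_sq_s)\circ c_s\Big\},\quad
W_3(y)=\Big\{\sum_sa_s\circ(b_sq_s)\Big\},
$$

where the $q_s$ range over $\mathbb D$. The space $W_i(y)$ contains every mode-$i$ slice of $\sum_sy_s$.

**Lemma 1 (Decompositions and the first unfolding).** *Let $X=\sum_{s=1}^wy_s$ and $t=\operatorname{rank}_1X$.*

*(a) For each $i$, we have $dt\le\dim W_i(y)\le dw$.*

*(b) If $w=t$, then the $a_s$ form a right basis of the column space of the unfolding, and the $b_s\circ c_s$ form a left basis of its row space. If, in addition, $X\in V_1'\otimes V_2'\otimes V_3'\otimes\mathbb D$ for subspaces $V_i'\subseteq V_i$, then all mode-$i$ factors lie in $V_i'\otimes\mathbb D$.*

*Proof.* Discard the zero terms. The unfolding is the product of the matrix with columns $a_s$ and the matrix with rows $b_s\circ c_s$. Hence $t$ of these rows are left independent, which gives $\dim W_1\ge dt$. Also, $t$ of the columns are right independent. When only the corresponding $q_s$ are allowed to be nonzero, the parametrizations of $W_2$ and $W_3$ are injective. The upper bounds are immediate, so (a) holds.

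If $w=t$, the product is a full-rank factorization, which gives the two bases. The last assertion follows because a nonzero matrix $b\circ c$ lies in $V_2'\otimes V_3'\otimes\mathbb D$ only if $b\in V_2'\otimes\mathbb D$ and $c\in V_3'\otimes\mathbb D$. ∎

**Definition 1 (Generic sum).** Let $S_1,\dots,S_R\in\mathbb D^{L\times L\times L}$, and let $\mathbb K\subset\mathbb F$ be the field generated by the coordinates of their entries. Choose matrices $G_{ir}\in\mathbb F^{I_i\times L}$, for $i=1,2,3$ and $r=1,\dots,R$, whose entries are jointly algebraically independent over $\mathbb K$. Then

$$
T=\sum_{r=1}^RT_r,\qquad T_r=(G_{1r},G_{2r},G_{3r})\cdot S_r,
$$

is called a *generic sum* of the blocks $S_r$.

Since $\mathbb K$ is countable, Lebesgue almost every choice of the matrices is generic. Put $V_i=\mathbb F^{I_i}$ and $V_{ir}=\operatorname{im}G_{ir}$. For fixed $i$, any $\lfloor n/L\rfloor$ or fewer of the matrices $G_{ir}$ have jointly independent columns.

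We compare $T$ with the direct sum $S=S_1\oplus\dots\oplus S_R$. After padding with zeros, regard $S$ as a tensor on the spaces

$$
E_i=E_{i0}\oplus E_{i1}\oplus\dots\oplus E_{iR},\qquad E_{i0}=\mathbb F^{I_i},\qquad E_{ir}=\mathbb F^L\ \ (r\ge1).
$$

Choose square matrices $G_{i0}$ so that all entries of the three maps

$$
g_i=[G_{i0},G_{i1},\dots,G_{iR}]:E_i\to V_i
$$

remain algebraically independent over $\mathbb K$. Then $T=g\cdot S$, each $g_i$ is onto, and $\dim\ker g_i=LR$.

A *derivation* will mean a $\mathbb K$-linear map $\partial:\mathbb F\to\mathbb F$ satisfying the product rule. Derivations form an $\mathbb F$-vector space. In characteristic zero, their values on algebraically independent elements can be prescribed arbitrarily [21, Ch. VIII, §5]. We apply derivations to arrays entry by entry and coordinate by coordinate. The product rule remains valid over $\mathbb H$, whose structure constants are integers. In particular, $\partial S=0$, while the matrices $\partial g_i$ can be chosen freely.

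**Lemma 2 (Quotients of a direct sum).** *For every triple $N$ of subspaces of the $E_i$,*

$$
\operatorname{rank}(S\bmod N)\ge\operatorname{rank}S-2L^2|N|,\qquad
\operatorname{rank}_1(S\bmod N)\ge\operatorname{rank}_1S-2L|N|.
$$

*Proof.* Let $f_i$ be the projection along $N_i$ onto a complement spanned by standard basis vectors. Then $f\cdot S$ is isomorphic to $S\bmod N$. The three projections move only $|N|$ standard basis vectors in total, so $S_r\ne f\cdot S_r$ for at most $|N|$ blocks. Both $S_r$ and $f\cdot S_r$ have rank at most $L^2$ and first-unfolding rank at most $L$. Subadditivity gives the claim. ∎

## 3 Order Dependence of Quaternion CP Rank

### 3.1 A Universal Upper Bound

**Proposition 1 (Changing the order).** *For every third-order quaternion tensor $X$ and all orders $\pi,\sigma$, we have $R_\sigma(X)\le4R_\pi(X)$.*

*Proof.* Relabel the modes so that $\sigma=123$. Let $e$ range over $1,\mathbf i,\mathbf j,\mathbf k$, and write $q=\sum_eq_ee$ with $q_e\in\mathbb R$. Then

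$$
\begin{aligned}
bac&=\sum_e(ea)\,b_e\,c, & acb&=\sum_ea\,b_e\,(ce),\\
bca&=\sum_ea_e\,b\,(ce), & cab&=\sum_e(ea)\,b\,c_e.
\end{aligned}
$$

The classical identity $\bar q=-\frac12\sum_eeqe$, applied to $q=\bar a\bar b\bar c$, gives

$$
cba=\sum_e\big(-\tfrac12e\bar a\big)\,\bar b\,(\bar ce).
$$

In each summand, the first factor depends only on $a$, the second only on $b$, and the third only on $c$. Apply these identities entrywise to every component. ∎

### 3.2 Exact Ranks of Generic Tensors

**Definition 2 (Tight block).** A block $S_r$ is *tight* if $\operatorname{rank}S_r=\operatorname{rank}_1S_r$.

The ranks of tight blocks add in a direct sum, because unfolding ranks do. The next theorem extends this to quadratically many overlapping blocks. Its proof occupies Sections 4 and 5.

**Theorem 1 (Exact generic additivity).** *For every $L$ there is a constant $c_L>0$ with the following property. Let $T=\sum_{r=1}^RT_r$ be a generic sum of tight blocks $S_r\in\mathbb D^{L\times L\times L}$, where $1\le R\le c_Ln^2$. Then*

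$$
\operatorname{rank}T=\sum_{r=1}^R\operatorname{rank}S_r.
$$

*Moreover, the terms of every shortest decomposition of $T$ can be partitioned into shortest decompositions of $T_1,\dots,T_R$.*

It follows that generic tensors attain the worst case in Proposition 1.

**Theorem 2 (Generic factor of four).** *There is an absolute constant $c>0$ with the following property. Let $X$ be given by (1), where $1\le R\le cn^2$ and the real coordinates of all factor entries are algebraically independent over $\mathbb Q$. Then*

$$
R_\pi(X)=R,\qquad R_\sigma(X)=4R\quad\text{for every }\sigma\ne\pi.
$$

*For $\sigma\ne\pi$, every shortest order-$\sigma$ decomposition splits into $R$ groups of four terms, whose sums are the $R$ components in (1). In particular, these conclusions hold with probability one when the factors are drawn from a joint distribution with a density.*

*Proof.* Take $c=c_4$, and relabel the modes so that the order in which the rank is computed is $123$. Put

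$$
\mathbf e=(e_1,\dots,e_4)^T=(1,\mathbf i,\mathbf j,\mathbf k)^T.
$$

Every quaternion vector is $G\mathbf e$, where $G$ is the real matrix of its coordinates. Thus $X$ is a generic sum of $R$ copies of the block $S^\pi\in\mathbb H^{4\times4\times4}$ with entries $\Pi_\pi(e_i,e_j,e_k)$.

If $\pi=123$, this block is tight of rank one, and Theorem 1 applies.

Suppose that $\pi$ does not begin with $1$. Choose a mode that precedes mode 1 in $\pi$, and set the index of the remaining mode equal to $1$. This exhibits $M=(e_je_i)_{i,j}$ as a submatrix of the first unfolding. Since

$$
(MM^H)_{il}=\sum_je_j(e_i\bar e_l)\bar e_j=4\operatorname{Re}(e_i\bar e_l)=4\delta_{il},
$$

the unfolding has rank four. By Proposition 1, $S^\pi$ is tight of rank four, and Theorem 1 applies again.

It remains to treat $\pi=132$. The involution $x'_{kji}=\overline{x_{ijk}}$ takes order-$123$ terms to order-$123$ terms, and order-$132$ terms to order-$213$ terms. It preserves algebraic independence of the factor coordinates, so this case reduces to the preceding one. ∎

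**Remark 1 (Range of validity).** Every $n\times n\times n$ tensor is a sum of $n^2$ terms in any order, one for each mode-1 fiber. Hence Theorem 2 cannot hold for cubical tensors with $R>n^2/4$. For $R\le n/4$, its conclusions hold for every $n$, because the blocks then form a direct sum and Step 4 of Section 5.2 applies on its own.

### 3.3 Consequences for Other CP Models

**Corollary 1 (Comparison with PQCP).** *Under the assumptions of Theorem 2 with $\pi=123$, the least number of terms $a\circ b\circ c$ with real $b$ that sum to $X$ is exactly $4R$.*

*Proof.* The identity $abc=\sum_e(ae)b_ec$ gives the upper bound. A term with a real middle factor is also an order-$213$ term, so at least $R_{213}(X)=4R$ terms are needed. ∎

The next consequence concerns the block term decompositions of De Lathauwer [22].

**Corollary 2 (Classical CP rank of block term tensors).** *Over $\mathbb R$ or $\mathbb C$, let*

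$$
T=\sum_{r=1}^R\sum_{l=1}^{L_1}\sum_{l'=1}^{L_2}a_{rll'}\circ b_{rl}\circ c_{rl'},
$$

*where all factor entries are algebraically independent over $\mathbb Q$. If $1\le R\le c_{L_1L_2}n^2$, then $\operatorname{rank}T=L_1L_2R$.*

*Proof.* Replace the factors of one block by distinct standard basis vectors, and pad with zeros to side $L_1L_2$. The resulting block is tight of rank $L_1L_2$, and $T$ is a generic sum of its copies. ∎

For large cubical tensors, counting parameters gives a lower bound of at most about $(L_1L_2+L_1+L_2)R/3$ in Corollary 2.

## 4 Lifting Decompositions of Generic Sums

In Sections 4 and 5, the letters $i,j,k$ label modes, with $\{i,j,k\}=\{1,2,3\}$.

### 4.1 Relations Among Three Slice Spaces

The following lemma concerns arbitrary subspaces. If they do not lose much dimension under small quotients, then the spaces of tensors that they generate are nearly independent.

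**Lemma 3 (Overlap bound).** *Let $Y_1,Y_2,Y_3$ be finite-dimensional spaces, and let $W_i\subseteq Y_j\otimes Y_k\otimes\mathbb D$ be subspaces with $\sum_i\dim W_i\le m$. Suppose that $\kappa,A,B\ge0$ and that every triple $P$ of subspaces of the $Y_i$ satisfies*

$$
\ell(P):=\sum_i\big(\dim W_i-\dim(W_i\bmod P)\big)\le\min\{\kappa|P|,\ A+B|P|\}.
$$

*Then the kernel of the addition map*

$$
\bigoplus_{i=1}^3Y_i\otimes W_i\longrightarrow Y_1\otimes Y_2\otimes Y_3\otimes\mathbb D \tag{2}
$$

*has dimension at most $8(\kappa A+Bm)$.*

*Proof.* Put $\varphi(p)=\min\{\kappa p,A+Bp,m\}$, so that $\ell(P)\le\varphi(|P|)$. For $1\le p\le\sum_i\dim Y_i$, let $\delta_p=\varphi(p)-\varphi(p-1)$. These numbers are nonincreasing and lie in $[0,\kappa]$. They satisfy $\sum_p\delta_p\le m$ and $\sum_p(\delta_p-B)_+\le A$. Since $\delta_p^2\le\kappa(\delta_p-B)_++B\delta_p$, we obtain

$$
\|\delta\|^2:=\sum_p\delta_p^2\le\kappa A+Bm. \tag{3}
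$$

*Step 1: choice of a scaling.* Fix inner products on the $Y_i$ and on $\mathbb D\cong\mathbb F^d$. A triple of matrices is treated as a block diagonal matrix, and $\|\cdot\|$ denotes the Frobenius norm. Let the columns of $Q_i$ be a basis of $W_i$. For a positive definite triple $H$, put

$$
f(H)=\sum_i\log\det\big(Q_i^*(H_j\otimes H_k\otimes I_d)Q_i\big),
$$

where $I_d$ is the identity on $\mathbb D$.

Let $\xi$ be a Hermitian triple, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and work in orthonormal eigenbases. Each row of $Q_i$ is associated with an eigenvalue of $\xi_j$ and an eigenvalue of $\xi_k$. Call their sum the weight of the row. The Cauchy–Binet formula gives

$$
f(e^{-t\xi})=\sum_i\log\sum_J|\det Q_{i,J}|^2\,e^{-t\operatorname{wt}(J)},
$$

where $J$ ranges over sets of $\dim W_i$ rows and $\operatorname{wt}(J)$ is their total weight. In particular, this function is convex in $t$.

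Choose a row basis $J_i$ of $Q_i$ greedily, in order of increasing weight. For $\tau>0$, let $P(\tau)$ be the triple spanned by the eigenvectors with eigenvalue greater than $\tau/2$. The rows of weight at most $\tau$ have rank at least $\dim(W_i\bmod P(\tau))$. Hence the three sets $J_i$ together contain at most $\ell(P(\tau))$ rows of weight greater than $\tau$. Therefore

$$
\sum_i\operatorname{wt}(J_i)\le\int_0^\infty\varphi(|P(\tau)|)\,d\tau
=2\sum_p\delta_p(\lambda_p)_+\le2\|\delta\|\,\|\xi\|.
$$

Fix $M>2\|\delta\|$. The continuous function $F(\xi)=f(e^{-\xi})+M\|\xi\|$ is convex on each ray from the origin and tends to infinity along it. The set $\{F\le F(0)\}$ is thus closed, star-shaped about the origin, and contains no ray from the origin. It is therefore compact. Consequently, $f(H)+M\|\log H\|$ has a minimizer $H$.

*Step 2: the scaled partial traces are small.* Apply $H_i^{1/2}$ in each mode. This does not change the dimension of the kernel of (2). Let $\Omega_i$ be the orthogonal projector onto the transformed space $W_i$. Define

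$$
\nu_{ik}=\operatorname{tr}_{Y_j}\Omega_i,\qquad
\nu_k=\nu_{ik}+\nu_{jk},\qquad
\mu_k=\operatorname{tr}_{\mathbb D}\nu_k.
$$

The first two are positive semidefinite operators on $Y_k\otimes\mathbb D$, and the last acts on $Y_k$.

For $H(t)=H^{1/2}e^{-t\mu}H^{1/2}$, differentiation of the determinants gives

$$
\frac{d}{dt}f(H(t))\Big|_{t=0}=-\sum_k\operatorname{tr}\mu_k^2=-\|\mu\|^2.
$$

The expression $\|\log(H^{-1/2}H'H^{-1/2})\|$ is a metric on positive definite matrices [23, Theorem 6.1.6]. Its triangle inequality gives $\|\log H(t)\|\le\|\log H\|+t\|\mu\|$ for $t\ge0$. Minimality of $H$ now implies $\|\mu\|\le M$.

Write $\nu_k=CC^*$, and divide $C$ into $d$ row blocks $C_z$ according to a basis of $\mathbb D$. Then $\mu_k=\sum_zC_zC_z^*$. Positive semidefinite matrices have nonnegative inner products, so

$$
\|\nu_k\|=\|C^*C\|\le\sum_z\|C_zC_z^*\|\le\sqrt d\,\|\mu_k\|.
$$

*Step 3: the Gram matrix.* Choose an orthonormal basis in each transformed space $Y_i\otimes W_i$, and let $\mathcal G$ be the Gram matrix of the combined list. Its diagonal blocks are identities. Its $(i,j)$ block has squared norm

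$$
\operatorname{tr}\big((I_{Y_i}\otimes\Omega_i)(I_{Y_j}\otimes\Omega_j)\big)=\operatorname{tr}(\nu_{ik}\nu_{jk}).
$$

Each zero eigenvalue of $\mathcal G$ contributes $1$ to $\|\mathcal G-I\|^2$. Hence

$$
\dim\ker\mathcal G\le2\sum_k\operatorname{tr}(\nu_{ik}\nu_{jk})
\le\tfrac12\sum_k\|\nu_k\|^2\le\tfrac d2M^2.
$$

Let $M$ decrease to $2\|\delta\|$, and use (3) and $d\le4$. ∎

### 4.2 The Lifting Step

Fix a generic sum $T=g\cdot S$ and any decomposition $T=\sum_{s=1}^wy_s$. No genericity is assumed for the list $y$. Put $m=3(dw+LR)$.

**Definition 3 (Lift).** A *lift* of $y$ consists of a list $\tilde y=(\tilde a_s,\tilde b_s,\tilde c_s)_{s=1}^w$ on the spaces $E_i$, and triples of subspaces $N_i\subseteq E_i$ and $U_i\subseteq V_i$, such that

1. $S\equiv\sum_s\tilde y_s$ modulo $N$;
2. $g_iN_i\subseteq U_i$ for each $i$;
3. $g_1\tilde a_s\equiv a_s$, $g_2\tilde b_s\equiv b_s$, and $g_3\tilde c_s\equiv c_s$ modulo $U$, for every $s$.

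Choosing preimages of all factors gives the *initial lift*, with $N_i=\ker g_i$, $|N|=3LR$, and $U=0$. The aim is to shrink $N$ while keeping $U$ small. For a given lift, define

$$
\widehat W_i=W_i(\tilde y)+\{S(\phi):\phi\in E_i^*\},\qquad
\theta(P)=\sum_i\dim(\widehat W_i\bmod P).
$$

Thus $0\le\theta(P)\le m$.

**Lemma 4 (Improving one mode).** *Let $(\tilde y,N,U)$ be a lift, and let $A,B\ge0$ satisfy*

$$
\theta(N)-\theta(P)\le A+B(|P|-|N|)\qquad\text{for all }P\supseteq N. \tag{4}
$$

*Let $\kappa>0$ with $\kappa\ge2B$, put $p=2A/\kappa$, and assume that $|U|+p\le n/2$. Then, for any mode $i$, there is a lift $(\tilde y',N',U')$ such that*

$$
|U'|\le|U|+p,\qquad \dim N_j'\le\dim N_j+p\quad(j\ne i),
$$

*and*

$$
\dim N_i'\le|U|+p+\frac{16(\kappa A+Bm)}{n}.
$$

*Proof.* Only trilinearity over $\mathbb F$ is used, so it suffices to treat $i=1$.

*Step 1: a preparatory quotient.* Choose $N^+\supseteq N$ minimizing $\theta(N^+)+\kappa|N^+|$, and put $p_0=|N^+|-|N|$. Then

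$$
\kappa p_0\le\theta(N)-\theta(N^+)\le A+Bp_0, \tag{5}
$$

so $p_0\le p$. For $P\supseteq N^+$, we have

$$
\theta(N^+)-\theta(P)\le\min\big\{\kappa(|P|-|N^+|),\ A+B(|P|-|N^+|)\big\}.
$$

The first bound is minimality. The second follows from (4), the left inequality in (5), and $\kappa\ge B$.

Thus Lemma 3 applies to the spaces $\widehat W_i\bmod N^+$, with $Y_i=E_i/N_i^+$. The kernel $\mathcal Z$ of their addition map satisfies

$$
\dim\mathcal Z\le8(\kappa A+Bm). \tag{6}
$$

Set $U_i'=U_i+g_iN_i^+$. Then $|U'|\le|U|+p$.

*Step 2: the new lift.* Let

$$
\Phi=\big\{\phi\in E_1^*:\ (S(\phi)\bmod N^+)\in(W_1(\tilde y)\bmod N^+)\big\}.
$$

This space contains the annihilator of $N_1^+$. Hence $N_1':=\Phi^\perp$ is contained in $N_1^+$. Put $N_2'=N_2^+$ and $N_3'=N_3^+$.

Choose linear maps $q_s:\Phi\to\mathbb D$ such that

$$
S(\phi)\equiv\sum_s\big(q_s(\phi)\tilde b_s\big)\circ\tilde c_s\pmod{N^+},
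$$

with $q_s(\phi)=\phi(\tilde a_s)$ on the annihilator of $N_1^+$. Extend them linearly to $E_1^*$. They then define vectors $\tilde a_s'\in E_1\otimes\mathbb D$ congruent to $\tilde a_s$ modulo $N_1^+$. Replacing $\tilde a_s$ by $\tilde a_s'$ gives a lift $(\tilde y',N',U')$.

*Step 3: the dimension of $N_1'$.* Let $K=N_1'\cap\ker g_1$. Since $g_1N_1'\subseteq U_1'$, we have

$$
\dim N_1'\le\dim K+|U'|. \tag{7}
$$

Represent the quotient maps $E_i\to Y_i$ by matrices $h_i$. Apply a derivation to the identity

$$
h\cdot S=\sum_sh_1\tilde a_s\circ h_2\tilde b_s\circ h_3\tilde c_s.
$$

This gives $\tau_1(\partial)+\tau_2(\partial)+\tau_3(\partial)=0$, where

$$
\tau_1(\partial)=(\partial h_1,h_2,h_3)\cdot S-\sum_s\partial(h_1\tilde a_s)\circ h_2\tilde b_s\circ h_3\tilde c_s,
$$

and $\tau_2,\tau_3$ are defined analogously. Each $\tau_i(\partial)$ belongs to $Y_i\otimes(\widehat W_i\bmod N^+)$. Thus $\tau=(\tau_1,\tau_2,\tau_3)$ is a linear map from the space of derivations to $\mathcal Z$.

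Suppose that $\tau(\partial)=0$. Then every row of $\partial h_1$ lies in $\Phi$, so $\partial h_1$ vanishes on $K$. Let $\varpi$ be a matrix of the quotient map $V_1\to V_1/U_1'$. Since $g_1N_1^+\subseteq U_1'$, there is a matrix $\psi$ with $\varpi g_1=\psi h_1$. Differentiating this identity gives

$$
(\partial\varpi)g_1+\varpi(\partial g_1)=(\partial\psi)h_1+\psi(\partial h_1).
$$

The matrices $g_1$, $h_1$, and $\partial h_1$ all vanish on $K$. Hence $\varpi(\partial g_1)|_K=0$.

The linear map $\partial\mapsto\varpi(\partial g_1)|_K$ therefore factors through $\tau$. It is onto $\operatorname{Hom}(K,V_1/U_1')$, because $\partial g_1$ is arbitrary. It follows that

$$
\tfrac n2\dim K\le(I_1-\dim U_1')\dim K\le\dim\mathcal Z.
$$

Together with (6) and (7), this proves the lemma. ∎

### 4.3 Asymptotic Additivity for Arbitrary Blocks

**Theorem 3 (Generic sums and direct sums).** *For every $L$ there is a constant $C_L$ such that every generic sum $T$ of blocks $S_1,\dots,S_R\in\mathbb D^{L\times L\times L}$ satisfies*

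$$
0\le\operatorname{rank}(S_1\oplus\dots\oplus S_R)-\operatorname{rank}T\le C_L\Big(\frac R{\sqrt n}+\frac{R^2}{n^2}\Big).
$$

*Proof.* The first inequality follows from $T=g\cdot S$. Take a shortest decomposition of $T$. Then $w\le L^2R$ and $m\le15L^2R$.

Condition (4) holds for every lift with $A=m$ and $B=0$. Choose $\kappa=\sqrt n+12m/n$, so that $p\le\min\{n/6,\,2m/\sqrt n\}$. Starting from the initial lift, we can apply Lemma 4 once in each mode. The resulting lift satisfies

$$
|N|\le9p+\frac{48\kappa m}{n}=O\Big(\frac m{\sqrt n}+\frac{m^2}{n^2}\Big).
$$

Since $\operatorname{rank}(S\bmod N)\le w$, Lemma 2 completes the proof. ∎

**Example 1 (Nonclosedness for OS-QCP).** Let $\mathbb D=\mathbb H$, and let every block be

$$
u\circ u\circ v+u\circ v\circ u+v\circ u\circ u,
$$

where $u,v$ is the standard basis of $\mathbb R^2$. This block is a limit of real tensors of rank two [24]. Hence $T$ is a limit of tensors of rank at most $2R$ in every order.

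The usual substitution argument shows that the direct sum has quaternion rank $3R$. Its mode-1 slices are $M_r=u_r\circ v_r+v_r\circ u_r$ and $M_r'=u_r\circ u_r$. In a decomposition with $w$ terms, let $\mathbf A$ and $\mathbf A'$ be the corresponding row blocks of the first factor matrix. Since $\mathbf A'$ has rank $R$, there is a quaternion matrix $\Lambda$ such that $\mathbf A+\Lambda\mathbf A'$ has $R$ zero columns. All rows of the matrices $M_r+\sum_{r'}\lambda_{rr'}M_{r'}'$ then lie in the left span of $w-R$ vectors. These rows include $u_r^T$ and $v_r^T+\lambda_{rr}u_r^T$ for every $r$, so $w-R\ge2R$.

Theorem 3 and the symmetry of the block now give

$$
R_\sigma(T)\ge3R-C_2\big(R/\sqrt n+R^2/n^2\big)
$$

for every $\sigma$. Thus there is a constant $c'>0$ such that $\{X:R_\sigma(X)\le2R\}$ is not closed whenever $1\le R\le c'n^2$.

## 5 Exact Additivity for Tight Blocks

For tight blocks, the error in Theorem 3 can be removed. We first reduce the dimensions in the lift to $O(R/n)$. We then show that all but $O(R/n)$ blocks are matched exactly by terms of the decomposition. The remaining blocks are few enough to form a direct sum.

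### 5.1 Relations Among Generic Blocks

**Lemma 5 (Few exceptional blocks).** *Suppose that $1\le R<n^2/(8L^3)$. Let $U$ be a triple of subspaces of the $V_i$ with $|U|\le n/(4L)$. There is a set $\mathcal E(U)\subseteq\{1,\dots,R\}$ of size at most $2|U|$ with the following property. For any two distinct modes $j,k$, if*

$$
z_r\in V_{jr}\otimes V_{kr}\otimes\mathbb D,\qquad\sum_rz_r\equiv0\pmod U, \tag{8}
$$

*then $z_r=0$ for all $r\notin\mathcal E(U)$. In particular, $V_{ir}\cap U_i=0$ for all $i$ and all $r\notin\mathcal E(U)$.*

*Proof.* By taking coordinates, we may assume that $\mathbb D=\mathbb F$. The hypothesis gives $n>2L$, so $q:=\lfloor n/L\rfloor\ge n/(2L)$.

Write $\sum_rz_r=M=GZG'^T$, where $G=[G_{j1},\dots,G_{jR}]$, $G'=[G_{k1},\dots,G_{kR}]$, and $Z$ is block diagonal with $L\times L$ blocks $Z_r$. By (8),

$$
t:=\operatorname{rank}M\le\dim U_j+\dim U_k\le\frac n{4L}.
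$$

Suppose that at least $q$ blocks $Z_r$ are nonzero. Then $\operatorname{rank}(ZG'^T)\ge q$. Let the rows of $P$ be a basis of the left kernel of $M$, and let the columns of $Q$ be a basis of its right kernel. Differentiating $PMQ=0$ gives $P(\partial M)Q=0$. For derivations with $\partial G'=0$, this reads

$$
P(\partial G)ZG'^TQ=-PG(\partial Z)G'^TQ.
$$

Since $\partial G$ is arbitrary, the left side ranges over a space of dimension at least $(n-t)(q-t)\ge n^2/(8L)$. Since $\partial Z$ is block diagonal, the right side stays in a space of dimension at most $RL^2$. This contradicts the hypothesis.

Thus fewer than $q$ blocks are nonzero. The corresponding columns of $G$ are independent, as are those of $G'$, so $t=\sum_r\operatorname{rank}Z_r$. Every solution of (8) therefore has at most $\dim U_j+\dim U_k$ nonzero blocks.

The solutions form a vector space over an infinite field, so one solution has support equal to the union of all supports. Let $\mathcal E(U)$ be the union of these supports over the three pairs of modes. The last assertion follows by applying (8) to a single product $z_r=u\otimes v$ with $u\in V_{ir}\cap U_i$. ∎

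### 5.2 Proof of Theorem 1

Put $\rho_r=\operatorname{rank}S_r\le L$ and $\rho=\sum_r\rho_r=\operatorname{rank}_1S$. Clearly $\operatorname{rank}T\le\rho$. Fix a decomposition $T=\sum_{s=1}^wy_s$ with $w\le\rho$. We show that $w=\rho$ and that the decomposition splits along the blocks.

All implied constants below depend only on $L$, and $c_L<1/(8L^3)$ is chosen last. We have $n\ge c_L^{-1/2}$ and $R/n\le c_Ln$. We may therefore assume that $n$ is large in terms of $L$, and that each of the finitely many quantities shown to be $O(R/n)$ is at most $n/(4L)$. Note also that $m\le15LR$.

*Step 1: a lift with $|N|+|U|=O(R/n)$.* Consider any lift. If $\phi$ annihilates $N_i$, then $S(\phi)$ lies in $W_i(\tilde y)$ modulo $N$. Hence

$$
\theta(N)\le3dw+|N|.
$$

For $P\supseteq N$, Lemmas 1(a) and 2 give $\theta(P)\ge3d(\rho-2L|P|)$. Since $w\le\rho$ and $d\le4$, condition (4) holds with

$$
A=25L|N|,\qquad B=24L.
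$$

Set

$$
\varepsilon=\frac1{4800L},\qquad\kappa=\varepsilon n,\qquad\lambda=\varepsilon^2n.
$$

As $n$ is large, $\kappa\ge2B$ and $\lambda\ge3$. Choose a lift minimizing $|N|+\lambda|U|$. Comparison with the initial lift gives $|N|\le3LR$ and $|U|=O(R/n)$. Also,

$$
p=\frac{50L|N|}{\varepsilon n}=O(R/n),
$$

so Lemma 4 applies.

Apply it in a mode with $\dim N_i\ge|N|/3$. The minimized quantity cannot decrease, and therefore

$$
\frac{|N|}3\le|U|+(\lambda+3)p+\frac{16\kappa A}n+\frac{16Bm}n.
$$

Here

$$
(\lambda+3)p\le100L\varepsilon|N|=\frac{|N|}{48},\qquad
\frac{16\kappa A}{n}=400L\varepsilon|N|=\frac{|N|}{12}.
$$

The other two terms on the right are $O(R/n)$. Thus $|N|=O(R/n)$.

*Step 2: matching terms to blocks modulo $U$.* We enlarge $N$ twice, each time by $O(R/n)$ dimensions. Adding $g_iN_i$ to $U_i$ preserves the definition of a lift. Call a matrix *block diagonal* if it lies in $\bigoplus_{r=1}^RE_{2r}\otimes E_{3r}\otimes\mathbb D$.

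Modulo $N$, the left span of the matrices $\tilde b_s\circ\tilde c_s$ has left dimension at most $\rho$. It contains the row space of the first unfolding of $S\bmod N$. This row space consists of images of block diagonal matrices, and its left dimension is at least $\rho-2L|N|$ by Lemma 2.

Choose at most $2L|N|$ of the matrices $\tilde b_s\circ\tilde c_s$ that generate the whole span together with this row space. Add the coordinates of their vectors $\tilde b_s$ to $N_2$. Now every $\tilde b_s\circ\tilde c_s$ is congruent modulo $N$ to a block diagonal matrix.

For $\Delta\subseteq\{1,\dots,R\}$, put $E_{i\Delta}=\bigoplus_{r\in\Delta}E_{ir}$ and

$$
\eta(\Delta)=\dim(N_2\cap E_{2\Delta})+\dim(N_3\cap E_{3\Delta}).
$$

Choose $\Gamma$ maximizing $\eta(\Gamma)-|\Gamma|/3$. Comparison with the empty set gives $|\Gamma|\le3|N|$. Add $E_{2\Gamma}$ to $N_2$ and $E_{3\Gamma}$ to $N_3$. For $\Delta$ disjoint from $\Gamma$, the new value of $\eta(\Delta)$ equals the old value of $\eta(\Gamma\cup\Delta)-\eta(\Gamma)$. It is therefore at most $|\Delta|/3$.

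Consider a block diagonal matrix whose nonzero blocks outside $\Gamma$ are indexed by $\Delta$. By Sylvester's rank inequality, its rank modulo $N$ is at least $2|\Delta|/3$. This has two consequences:

- The images of the spaces $E_{2r}\otimes E_{3r}\otimes\mathbb D$, for $r\notin\Gamma$, form a direct sum.
- Every $\tilde b_s\circ\tilde c_s$ that is nonzero modulo $N$ lies in exactly one of these images, because it has rank one.

Let $J_r$ be the set of terms assigned to $r$ in this way, and put $J_r=\emptyset$ for $r\in\Gamma$. Comparing direct summands gives $S_r\equiv\sum_{s\in J_r}\tilde y_s$ modulo $N$. Applying $g$, we obtain disjoint sets $J_r$ such that

$$
T_r\equiv\sum_{s\in J_r}y_s\pmod U\quad\text{for every }r,\qquad|U|=O(R/n). \tag{9}
$$

*Step 3: almost all matches are exact.* For $r\notin\mathcal E(U)$, reduction modulo $U$ is injective on each $V_{ir}$. Thus $\operatorname{rank}_1(T_r\bmod U)=\rho_r$, and (9) gives $|J_r|\ge\rho_r$. Since $w\le\rho$,

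$$
\sum_{r\notin\mathcal E(U)}(|J_r|-\rho_r)\le L|\mathcal E(U)|.
$$

Call $r$ *good* if $r\notin\mathcal E(U)$ and $|J_r|=\rho_r$. Call a term good if it belongs to $J_r$ for a good $r$. Only $O(R/n)$ blocks are not good. Since $w\le\rho$, the same holds for the terms.

For a good block, apply Lemma 1(b) to (9). It gives

$$
a_s=a_s^0+\alpha_s,\qquad b_s=b_s^0+\beta_s,\qquad c_s=c_s^0+\gamma_s\qquad(s\in J_r),
$$

where $a_s^0,b_s^0,c_s^0$ lie in the respective spaces $V_{ir}\otimes\mathbb D$, and $\alpha_s,\beta_s,\gamma_s$ lie in the respective spaces $U_i\otimes\mathbb D$. By injectivity,

$$
T_r=\sum_{s\in J_r}a_s^0\circ b_s^0\circ c_s^0.
$$

Within each good block, Lemma 1(b) also shows that the $a_s^0$ are right independent and the $b_s^0\circ c_s^0$ are left independent.

Enlarge $U$ to $U'$ by adding the spaces $V_{ir}$ of all blocks that are not good, and the coordinates of the factors of all terms that are not good. Then $|U'|=O(R/n)$. Reduce the identity $\sum_rT_r=\sum_sy_s$ modulo $(0,U_2',U_3')$. Only good blocks and good terms survive, and we get

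$$
\sum_{r\text{ good}}\ \sum_{s\in J_r}\alpha_s\circ b_s^0\circ c_s^0\equiv0\pmod{(0,U_2',U_3')}.
$$

Every mode-1 slice of this congruence is a relation of the form (8) for $U'$. Hence, for good $r\notin\mathcal E(U')$,

$$
\sum_{s\in J_r}\alpha_s\circ b_s^0\circ c_s^0=0.
$$

Left independence gives $\alpha_s=0$ for all $s\in J_r$.

Reducing instead modulo $(U_1',0,U_3')$ and $(U_1',U_2',0)$ gives, for the same blocks,

$$
\sum_{s\in J_r}a_s^0\circ\beta_s\circ c_s^0=0,\qquad
\sum_{s\in J_r}a_s^0\circ b_s^0\circ\gamma_s=0.
$$

The $a_s^0$ are right independent, and $b_s^0,c_s^0$ are nonzero. Therefore $\beta_s=0$ and $\gamma_s=0$. We have shown that

$$
T_r=\sum_{s\in J_r}y_s,\qquad|J_r|=\rho_r,
$$

for all $r$ outside a set $\Delta$ of size $O(R/n)$.

*Step 4: the remaining blocks.* Subtract the exactly matched blocks. The remaining terms decompose $\sum_{r\in\Delta}T_r$, and their number is $w-\sum_{r\notin\Delta}\rho_r$. Since $|\Delta|\le n/L$, the remaining blocks form a direct sum. Its first unfolding has rank $\sum_{r\in\Delta}\rho_r$. Hence $w\ge\rho$, and so $w=\rho$.

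By Lemma 1(b), every remaining matrix $b_s\circ c_s$ lies in the row space of this unfolding, and thus in $\bigoplus_{r\in\Delta}V_{2r}\otimes V_{3r}\otimes\mathbb D$. Having rank one, it lies in a single summand. Comparing summands partitions the remaining terms into decompositions of the $T_r$ with $r\in\Delta$. Each needs at least $\rho_r$ terms, so each has exactly $\rho_r$. This proves Theorem 1. ∎

## 6 Conclusion

The ranks of a third-order quaternion tensor in two multiplication orders differ by a factor of at most four. Generic tensors with up to $cn^2$ components attain this factor in all five wrong orders at once. In that range, a shortest decomposition in a wrong order must rebuild each original component separately from four terms.

The reason is a property of tensor rank that also holds over $\mathbb R$ and $\mathbb C$. Generically placed blocks of bounded size behave like a direct sum long after their factor spaces have become dependent. This holds exactly for up to $c_Ln^2$ tight blocks, and up to an error $o(R)$ for $R=o(n^2)$ arbitrary blocks.

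Three questions remain open. The first is the best constant in the quadratic range. The second is whether the factor of four persists for border rank throughout that range, which would give a positive least-squares error for every wrong-order model with fewer than $4R$ components. The third is the extension of the lifting method to tensors with more than three modes.
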